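# Exact Data-driven Optimality Test and Its Convexity Threshold for the Discrete-Time Inverse Linear Quadratic Regulator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which quadratic objective functions can explain a finite set of noise-free transitions of an unknown discrete-time linear system with $m$ inputs. Some transitions are demonstrations of a controller, and the rest are probes with arbitrary inputs. Positive definite weights explain the data if the demonstrations are optimal for some stabilizable system that fits all the transitions. We prove, with no excitation assumption, that this property is equivalent to a linear matrix inequality (LMI) together with one rank bound. With at most $m$ independent probes the rank bound is redundant, so the explaining weights form a convex set. This threshold is sharp. With $m+1$ probes the set can be nonconvex, and deciding whether it is nonempty is complete for the existential theory of the reals, the dimensions being part of the input. Hardness holds even when the system is known, only one column of the gain is missing, and a stabilizing completion is supplied. For diagonal weights and $m+1$ probes, the problem is NP-hard and the set can have exponentially many components.

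## I. INTRODUCTION

Inverse optimal control seeks an objective function for which an observed behavior is optimal. Its linear quadratic case, the inverse linear quadratic regulator (ILQR) problem, goes back to Kalman [1]. When the system and the gain are known, the algebraic Riccati equation (ARE) is linear in the unknown matrices, and the problem is an LMI [2], [3]. When the system is known but only a few actions of the controller are observed, Palan et al. [4] obtained a bilinear problem, which they treated heuristically. For unknown systems, Qu et al. [5] gave a finite-horizon method that uses persistently exciting data.

The closest work is that of Sugiura et al. [6]. Their data consist of transitions chosen by the controller, which we call *demonstrations*, and transitions with arbitrary inputs, which we call *probes*. Every pair of transitions that contains a demonstration yields a linear equation. They proved that these equations are necessary for the ARE, and equivalent to it when the data identify the system and the gain. Pairs of two probes are left unused.

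We ask what these unused pairs say, and whether all the pairs together decide optimality for arbitrary noise-free data. This is an LQR counterpart of the question that Afriat [7] answered for consumer choices. It differs from data informativity [8], which concerns every system that fits the data: we ask whether some stabilizable system that fits the data makes the demonstrations optimal.

For positive definite weights, we show that the square matrix of all pairs gives an exact test (Theorem 1). The test is an LMI if the number of independent probes is at most the number $m$ of inputs (Theorem 2). With $m+1$ probes and unbounded dimensions, feasibility is complete for the class $\exists\mathbb R\supseteq\mathrm{NP}$ of problems reducible to the existential theory of the reals (Theorem 3). It is NP-hard if the weights must be diagonal (Theorem 4).

The necessity of our rank bound is a data version of Willems' description of Riccati solutions as rank-minimizing solutions of a dissipation inequality [9]. Our contribution there is the converse, which constructs a system of the prescribed dimensions from deficient data. Gram matrices are also used in [10] to construct worst-case finite-horizon LQR instances, with free dimensions. Static output feedback stabilization was recently proved NP-hard [11], [12] and $\exists\mathbb R$-hard [13]. In our hard instances a stabilizing gain that fits the data is explicit, so the difficulty comes from optimality.

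Section II states the problem. Section III derives the test, and Section IV proves that the threshold is sharp. Section V gives two examples, and Section VI summarizes the results.

## II. PROBLEM FORMULATION

We consider the system and objective function

$$
x(k+1)=Ax(k)+Bu(k),\qquad \sum_{k=0}^\infty\left[x(k)^\top Qx(k)+u(k)^\top Ru(k)\right],
$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $Q,R\succ0$. We use the following standard facts. The ARE

$$
P-Q=A^\top\left(P^{-1}+BR^{-1}B^\top\right)^{-1}A \tag{1}
$$

has a solution $P\succ0$ if and only if $(A,B)$ is stabilizable. This solution is unique, $x^\top Px$ is the optimal cost from $x$, and the optimal input is a stabilizing feedback $u=-Kx$. For $P\succ0$, (1) is equivalent to the Bellman equation

$$
x^\top(P-Q)x=\min_u\left[u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)\right]\quad(x\in\mathbb R^n). \tag{2}
$$

Moreover, $u=-Kx$ holds if and only if

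$$
Ru+B^\top P(Ax+Bu)=0. \tag{3}
$$

The data are $N$ transitions $(x_i,u_i,y_i)$, where $y_i$ is the successor state. The first $N'$ are demonstrations, and the others are probes. Let $X$, $U$, and $Y$ have the columns $x_i$, $u_i$, and $y_i$, and let $D=[X^\top\;U^\top]^\top$. A prime on one of these matrices selects its first $N'$ columns. The *number of independent probes* is

$$
r=\operatorname{rank}D-\operatorname{rank}D'.
$$

We say that a triple $(P,Q,R)$ of positive definite matrices *explains* the data if some $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ satisfy (1), $Y=AX+BU$, and $U'=-KX'$. Such a system is stabilizable, and we do not require it to be controllable. The weights $(Q,R)$ explain the data if $(P,Q,R)$ does for some $P$.

**Problem 1 (Optimality test).** *Given the data, characterize the triples that explain them, and decide whether one exists.*

Below, $e_l$ is the $l$th unit vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.

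## III. DATA-DRIVEN TEST OF OPTIMALITY

We define

$$
M=P-Q,\qquad \Phi=Y^\top PY+U^\top RU-X^\top MX .
$$

Let $F$ consist of the first $N'$ rows of $\Phi$. The estimated ARE of [6] is $F=0$, and the lower right block of $\Phi$ contains the pairs of probes. The following theorem gives the characterization:

**Theorem 1.** *For arbitrary data, a triple $(P,Q,R)$ of positive definite matrices explains the data if and only if the following conditions hold:*

- **(C1)** $F=0$, $\Phi\succeq0$, *and* $M\succeq0$.
- **(C2)** *For some* $\varepsilon>0$, $\;\Phi+Y^\top Y\succeq\varepsilon U^\top U$ *and* $X^\top MX+U^\top U\succeq\varepsilon Y^\top Y$.
- **(C3)** $\operatorname{rank}\Phi\le m$.

Put $\Psi=X^\top MX$. Under (C1), condition (C2) is equivalent to

$$
\ker\Phi\cap\ker Y\subseteq\ker U,\qquad \ker\Psi\cap\ker U\subseteq\ker Y. \tag{4}
$$

The proof uses the following lemma. It is the classical dilation of a positive contraction to a projection (see [14]), with the added requirement that the range of the projection be a graph.

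**Lemma 1.** *Let $T=[U^\top\;Y^\top]^\top$, and let $\Phi,\Psi\succeq0$ be any matrices with $\Phi+\Psi=T^\top T$. For $B\in\mathbb R^{n\times m}$, let $\Pi_B$ be the orthogonal projection onto the graph $\{(v,Bv):v\in\mathbb R^m\}$. Some $B$ satisfies $T^\top\Pi_BT=\Phi$ if and only if $\operatorname{rank}\Phi\le m$, $\operatorname{rank}\Psi\le n$, and (4) holds.*

*Proof.* Suppose that $B$ exists. The rank bounds hold because $\Pi_B$ and $I-\Pi_B$ have ranks $m$ and $n$. If $\Phi c=0$ and $Yc=0$, then $(Uc,0)$ is orthogonal to the graph, so $Uc=0$. If $\Psi c=0$ and $Uc=0$, then $(0,Yc)$ lies in the graph, so $Yc=0$.

For the converse, let $\mathcal T$ be the range of $T$. Because $0\preceq\Phi\preceq T^\top T$, there is an orthonormal basis $t_1,\dots,t_\tau$ of $\mathcal T$ such that

$$
\Phi=\sum_i\lambda_iT^\top t_it_i^\top T,\qquad 1\ge\lambda_1\ge\dots\ge\lambda_\tau\ge0 .
$$

Let $\lambda_i=1$ exactly for $i\le a$, and $\lambda_i>0$ exactly for $i\le\rho$. Then $\rho=\operatorname{rank}\Phi\le m$ and $\tau-a=\operatorname{rank}\Psi\le n$. Hence $\dim\mathcal T^\perp\ge m-a$. For orthonormal $g_{a+1},\dots,g_m\in\mathcal T^\perp$, define

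$$
b_i=\begin{cases}t_i&(i\le a),\\ \sqrt{\lambda_i}\,t_i+\sqrt{1-\lambda_i}\,g_i&(a<i\le\rho),\\ g_i&(\rho<i\le m).\end{cases}
$$

These vectors are orthonormal, and $\sum_iT^\top b_ib_i^\top T=\Phi$. Write $\pi(u,y)=u$. The span of the $b_i$ is a graph if $\det[\pi b_1\cdots\pi b_m]\ne0$, so it remains to choose the $g_i$ accordingly.

Fix an orthonormal basis $\mathcal G$ of $\mathcal T^\perp$. The second inclusion in (4) shows that $\pi t_1,\dots,\pi t_a$ are independent. Next, $\pi t_1,\dots,\pi t_\rho$ and $\pi\mathcal G$ span $\mathbb R^m$. Indeed, if $v$ is orthogonal to all of them, then $(v,0)$ lies in the span of $t_{\rho+1},\dots,t_\tau$. Thus $(v,0)=Tc$ with $\Phi c=0$, and the first inclusion gives $v=0$.

We can therefore extend $\pi t_1,\dots,\pi t_a$ to a basis of $\mathbb R^m$ using vectors $\pi t_i$, with $i$ in a set $S\subseteq\{a+1,\dots,\rho\}$, and the images of $m-a-|S|$ members of $\mathcal G$. Take these members as the $g_i$ with $i\notin S$. Take further distinct members of $\mathcal G$ as the $g_i$ with $i\in S$.

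Now replace $g_i$ by $s_ig_i$ for $a<i\le\rho$. The determinant becomes a polynomial that is affine in each $s_i$. Its coefficient of $\prod_{a<i\le\rho,\,i\notin S}s_i$ is nonzero by the choice of the basis. Such a polynomial cannot vanish at all points with $s_i=\pm1$, and these signs preserve orthonormality. This proves Lemma 1. ∎

*Proof of Theorem 1.* The coordinate changes $x\mapsto P^{1/2}x$ and $u\mapsto R^{1/2}u$ preserve $\Phi$, $\Psi$, the condition $M\succeq0$, and (4). Hence we may assume $P=I$ and $R=I$, so that $\Phi+\Psi=T^\top T$. For every $B$,

$$
T^\top\Pi_BT=(U+B^\top Y)^\top(I+B^\top B)^{-1}(U+B^\top Y), \tag{5}
$$

$$
T^\top(I-\Pi_B)T=(Y-BU)^\top(I+BB^\top)^{-1}(Y-BU). \tag{6}
$$

Suppose that $(A,B)$ satisfies (1) and $Y=AX+BU$. Then $M\succeq0$, and (6) equals $\Psi$. Thus $\Phi$ equals (5). By (3), the $i$th column of $U+B^\top Y$ vanishes exactly when $u_i=-Kx_i$. Therefore, for any such system,

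$$
F=0\iff U'=-KX'. \tag{7}
$$

Necessity follows from (5), (7), and Lemma 1.

Conversely, assume (C1)–(C3). Since $\operatorname{rank}\Psi\le n$, Lemma 1 provides $B$ for which (6) equals $X^\top MX$. Put $H=(I+BB^\top)^{1/2}$. The $n\times N$ matrices $H^{-1}(Y-BU)$ and $M^{1/2}X$ have the same Gram matrix. Hence $H^{-1}(Y-BU)=OM^{1/2}X$ for some orthogonal $O$. The matrix $A=HOM^{1/2}$ satisfies $Y=AX+BU$ and (1). Now (7) gives $U'=-KX'$, which proves Theorem 1. ∎

Conditions (C1) and (C2) form an LMI in $(P,Q,R,\varepsilon)$, to which linear prior information on the weights can be added. Only (C3) is nonconvex. The following theorem shows when it can be dropped:

**Theorem 2.** *(a) If $r\le m$, a positive definite triple explains the data if and only if it satisfies (C1) and (C2). In particular, the explaining weights form a convex set. This applies whenever $N-N'\le m$ or $\operatorname{rank}X'=n$.*

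*(b) If $\operatorname{rank}X'=n$ and at least one triple explains the data, then every positive definite solution of $F=0$ explains them.*

*Proof.* (a) By (4), $\ker D\subseteq\ker Y$, and so $\ker D\subseteq\ker\Phi$. Because $F=0$, the kernel of $\Phi$ also contains $e_1,\dots,e_{N'}$. These vectors and $\ker D$ span the preimage under $D$ of the range of $D'$, which has codimension $r$. Hence $\operatorname{rank}\Phi\le r\le m$. The last claim follows from $r\le N-N'$ and $r\le n+m-\operatorname{rank}X'$.

(b) Let $A,B,K$ belong to one explanation, and put $A_c=A-BK$ and $V=U+KX$. Then $Y=A_cX+BV$, and (3) gives $\ker A_c\subseteq\ker K$.

Let $(P,Q,R)$ be any positive definite solution of $F=0$. The demonstrations span all vectors $(x,-Kx,A_cx)$. These vectors are thus orthogonal to each other and to all transitions under the form $\operatorname{diag}(-M,R,P)$. It follows that

$$
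M=A_c^\top PA_c+K^\top RK,\qquad \Phi=V^\top(R+B^\top PB)V,
$$

which gives (C1) and (C3). If $\Phi c=0$ and $Yc=0$, then $Vc$, $A_cXc$, $KXc$, and $Uc$ vanish in turn. If $\Psi c=0$ and $Uc=0$, then $A_cXc$, $KXc$, $Vc$, and $Yc$ vanish in turn. Thus (4) holds, and Theorem 1 applies. ∎

By (b), the equation of [6] loses nothing when optimal demonstrations span the state space. Example 1 shows that it can lose information otherwise.

The LMI has an exact meaning for $r>m$ as well. Append $N$ zero rows to $U$, and extend $R$ by an identity block. This leaves (C1) and (C2) unchanged and makes (C3) vacuous. Thus (C1) and (C2) characterize explanation by a system with additional inputs that were zero throughout the data.

## IV. SHARPNESS OF THE THRESHOLD

### A. Weights Without Prior Information

**Theorem 3.** *Deciding whether some triple explains given rational data is $\exists\mathbb R$-complete. It remains so under all of the following restrictions: $r=m+1$; $D$ is square and nonsingular, so that $(A,B)$ is known; $(A,B)$ is controllable; the demonstrated states are $n-1$ distinct unit vectors; and a stabilizing gain that reproduces the demonstrations is supplied.*

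We first encode bilinear equations. One factor will be the missing column of the gain, and the other will be a column of $R$.

**Lemma 2.** *Let $m=p+1$ and $\Gamma_1,\dots,\Gamma_J\in\mathbb Z^{m\times m}$. For $h,w\in\mathbb R^p$, put*

$$
\phi_j(h,w)=\begin{bmatrix}1\\h\end{bmatrix}^\top\Gamma_j\begin{bmatrix}1\\w\end{bmatrix}.
$$

*One can construct in polynomial time data that meet the restrictions of Theorem 3 and have these properties:*

*(a) If some triple explains the data, then some $(h,w)$ satisfies $|\phi_j(h,w)|\le3$ for all $j$.*

*(b) If some $(h,w)$ satisfies $h^\top w=0$ and $\phi_j(h,w)=0$ for all $j$, then some triple explains the data.*

*Proof.* Let $\kappa=J+2$. The state consists of scalars $\alpha_1,\dots,\alpha_\kappa$ and vectors $\beta_1,\dots,\beta_{\kappa-1}\in\mathbb R^p$. We define $\alpha_0$ and $\beta_0$ as linear functions of the state and input by

$$
u=\begin{bmatrix}\alpha_0-\alpha_\kappa\\ \beta_0\end{bmatrix}+\sum_{j=1}^J\Gamma_j\begin{bmatrix}\alpha_{j+1}\\ \beta_j\end{bmatrix}. \tag{8}
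$$

The successor $x^+$ is given by $\alpha_j^+=\alpha_{j-1}$ and $\beta_j^+=\beta_{j-1}$. Up to state feedback this is a collection of shift registers, so it is controllable. Let $b=Be_1$, which is the unit vector of $\alpha_1$.

At each of the other $n-1$ unit state vectors, we demonstrate the input for which $\alpha_0=\alpha_\kappa/2$ and $\beta_0=0$. The probes are $(x,u)=(b,0),(0,e_1),\dots,(0,e_m)$. Then $D$ is nonsingular and $r=m+1$. The feedback laws that reproduce the demonstrations are

$$
\alpha_0=\alpha_\kappa/2+\omega\alpha_1,\qquad\beta_0=w\alpha_1\qquad(\omega\in\mathbb R,\ w\in\mathbb R^p). \tag{9}
$$

Their nonzero closed-loop eigenvalues are the roots of $\chi(\lambda)=\lambda^\kappa-\omega\lambda^{\kappa-1}-1/2$. In particular, every law with $\omega=0$ is stabilizing.

(a) Suppose that (9) is optimal for $(P,Q,R)$. Stability gives $\chi(1)>0$ and $(-1)^\kappa\chi(-1)>0$, so $|\omega|<3/2$. Scale the triple so that $R_{11}=1$, and write $Re_1=(1,h)$. The demonstration at the unit vector of $\alpha_\kappa$ has input $-e_1/2$ and successor $b/2$. The first row of (3) then gives $b^\top Pb=1$.

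Consider the optimal trajectory from $x(0)=b$, and put $\sigma_k=e_1^\top Ru(k)$. By the Cauchy–Schwarz inequality,

$$
\sigma_k^2\le u(k)^\top Ru(k)\le b^\top Pb=1 .
$$

Along this trajectory, $\beta_j=w\alpha_{j+1}$ for all $j$. At a time $k\le J$, we have $\alpha_j=\omega^{k+1-j}$ for $j\le k+1$, and $\alpha_j=0$ otherwise. Hence (8) gives

$$
\sigma_k=\omega^k(\omega+h^\top w)+\sum_{j=1}^k\omega^{k-j}\phi_j(h,w)\qquad(0\le k\le J).
$$

Therefore $|\phi_k|=|\sigma_k-\omega\sigma_{k-1}|\le3$ for $1\le k\le J$.

(b) Put $\eta_j=\beta_j-w\alpha_{j+1}$ for $0\le j\le\kappa-1$, and put $\zeta=\alpha_0+h^\top\eta_0$. We use $\alpha_1,\dots,\alpha_\kappa,\eta_1,\dots,\eta_{\kappa-1}$ as coordinates of $x$. The coordinates of $x^+$ are then $\alpha_0,\dots,\alpha_{\kappa-1},\eta_0,\dots,\eta_{\kappa-2}$.

By (8) and the hypothesis,

$$
[1\;\;h^\top]\,u=\zeta-\alpha_\kappa+\ell,\qquad [0\;\;I_p]\,u=\eta_0+g .
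$$

Here $\ell$ is linear in $\eta_1,\dots,\eta_{\kappa-2}$, and $g$ is linear in these vectors and $\alpha_1,\dots,\alpha_{\kappa-1}$. Thus $\ell$ and $g$ can be regarded as functions of either $x$ or $x^+$.

Let $\nu_j=1-j/(2\kappa)$. For $\delta,\Lambda>0$, define $R\succ0$ and a symmetric $P$ by

$$
u^\top Ru=(\zeta-\alpha_\kappa+\ell)^2+\delta\|\eta_0+g\|^2,
$$

$$
x^{+\top}Px^+=\zeta^2-2\zeta\ell-2\delta\eta_0^\top g+\sum_{j=1}^{\kappa-1}\nu_j\alpha_j^2+\Lambda\sum_{j=0}^{\kappa-2}(\kappa-1-j)\|\eta_j\|^2. \tag{10}
$$

Adding these expressions and completing the square, we obtain

$$
u^\top Ru+x^{+\top}Px^+=x^\top Mx+2(\zeta-\alpha_\kappa/2)^2+\big(\delta+\Lambda(\kappa-1)\big)\|\eta_0\|^2, \tag{11}
$$

where

$$
x^\top Mx=(\alpha_\kappa-\ell)^2-\frac{\alpha_\kappa^2}{2}+\delta\|g\|^2+\sum_{j=1}^{\kappa-1}\nu_j\alpha_j^2+\Lambda\sum_{j=1}^{\kappa-2}(\kappa-1-j)\|\eta_j\|^2 .
$$

Set $Q=P-M$. By (11), equation (2) holds, and its minimizer is (9) with $\omega=0$.

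It remains to make $Q$ and $P$ positive definite. The form $x^\top Px$ is obtained from (10) by raising the index of every coordinate by one. Hence

$$
x^\top Qx=q_\delta(x)+\Lambda\sum_{j=1}^{\kappa-1}\|\eta_j\|^2,
$$

where $q_\delta$ does not depend on $\Lambda$. On the subspace $\eta_1=\dots=\eta_{\kappa-1}=0$, the values $\nu_0=1$ and $\nu_\kappa=1/2$ give

$$
q_\delta(x)=\sum_{j=1}^\kappa(\nu_{j-1}-\nu_j)\alpha_j^2-\delta\|g\|^2=\frac1{2\kappa}\sum_{j=1}^\kappa\alpha_j^2-\delta\|g\|^2 .
$$

Choose $\delta$ so small that this restriction is positive definite. By a Schur complement, $Q\succ0$ for large $\Lambda$. Finally, $P=Q+K^\top RK+A_c^\top PA_c$ with $A_c=A-BK$ stable, so $P\succ0$. This proves Lemma 2. ∎

To pass from bounded residuals to an exact solution, we use repeated squaring. This device is standard in $\exists\mathbb R$ reductions, and [13] also uses a chain of auxiliary variables for this step. We need two published results.

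- It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball [15].
- Let $G\in\mathbb Z[z_1,\dots,z_d]$, $d\ge2$, have degree at most four. Let $H\ge2d+2$ bound the absolute values of its coefficients. If the minimum of $G$ on the unit sphere is positive, it is at least $\mu=(16H4^d)^{-d8^d}$. This follows from [16, Theorem 1].

*Proof of Theorem 3.* The definition of explanation is an existential polynomial condition on $A,B,K,P,Q,R$, with positive definiteness expressed by invertible factors. Hence the problem lies in $\exists\mathbb R$.

For hardness, take quadratic polynomials $f_i(v)$ as in the first result. For $z=(z_1,v,s)\in\mathbb R^d$, write the forms $z_1^2f_i(v/z_1)$ and $\|v\|^2+s^2-z_1^2$ as $z^\top C_iz$ with integer matrices $C_i$. They have a nonzero common zero exactly when the $f_i$ have a common zero in the ball. Every nonzero common zero has $z_1\ne0$.

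Put $G(z)=\sum_i(z^\top C_iz)^2$, and take $\mu$ from the second result. Let $c_i$ be the sum of the absolute values of the entries of $C_i$, and let $\gamma=\sum_i(1+c_i)^2$. Choose $L\ge2$, polynomially bounded in the input length, with $2^{2^L}>\gamma/\mu$.

Let $p=L+d$, $z=(w_L,\dots,w_{p-1})$, and $\tilde z=(h_L,\dots,h_{p-1})$. We apply Lemma 2 to the following functions, each multiplied by three:

$$
h_l-w_l\ \ (l<p),\qquad w_1-4,\qquad w_{l+1}-h_lw_l\ \ (l<L),\qquad \tilde z^\top C_iz. \tag{12}
$$

Suppose that the forms have a nonzero common zero $z$. Scale it so that $z_1=2^{2^L}$, and set $w_l=2^{2^l}$ for $l<L$. Set $h_l=w_l$ for $l<p$, $w_p=1$, and $h_p=-\sum_{l<p}w_l^2$. Then $h^\top w=0$ and all functions in (12) vanish. By Lemma 2(b), the data have an explanation.

Conversely, suppose that they have one. By Lemma 2(a), all functions in (12) have absolute value at most one at some $(h,w)$. Thus $w_1\ge3$. If $l<L$ and $w_l\ge3$, then

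$$
w_{l+1}-1\ge(w_l-1)w_l-2\ge(w_l-1)^2 .
$$

Hence $\|z\|^2\ge w_L^2>2^{2^L}$. Moreover, $|z^\top C_iz|\le1+c_i\|z\|\le(1+c_i)\|z\|$, and so

$$
G(z/\|z\|)\le\gamma/\|z\|^2<\mu .
$$

The minimum of $G$ on the sphere is therefore zero, which proves Theorem 3. ∎

In these instances, deleting any one probe gives $r=m$. So does adding one demonstration at the missing state. Either change turns the problem into an LMI by Theorem 2.

Theorem 3 also shows that exact policy fitting under the constraint of [4] is $\exists\mathbb R$-complete when $Q$ must be positive definite. Furthermore, infeasibility of an LMI reduces in polynomial time to feasibility of another LMI [17]. Hence no polynomial-time construction of an LMI decides the case $r=m+1$, unless $\exists\mathbb R$ is closed under complement.

### B. Diagonal Weights

The main example of prior information in [6] is that $Q$ and $R$ are diagonal. The threshold is the same in this case:

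**Theorem 4.** *Deciding whether diagonal weights explain given rational data is NP-hard, even if $r=m+1$, $D$ is square and nonsingular, and $A$ is nilpotent. For every even $m$, there are such data with $n=2m+3$ for which the set of explaining diagonal weights has at least $\binom{m}{m/2}$ connected components.*

*Proof.* We reduce from the NP-complete partition problem [18]. Given a vector $a$ of $m$ positive integers, it asks whether $a^\top\theta=0$ for some $\theta\in\{\pm1\}^m$. Put

$$
c=\frac m2+\frac1{2(4+\|a\|^2)} .
$$

The state consists of scalars $s_1,s_2,\xi$ and vectors $z,\tilde z\in\mathbb R^m$. With $v=u+cs_1a+s_2\mathbf 1$, the system is

$$
s_1^+=s_2^+=0,\quad \xi^+=a^\top v+s_1,\quad z^+=v+(s_2+\xi)\mathbf 1,\quad \tilde z^+=v+(s_2-\xi)\mathbf 1 .
$$

Thus $A^3=0$. Let $b$ be the unit vector of $\xi$. At every other unit state vector, we demonstrate the input for which $v=0$. The probes are again $(b,0),(0,e_1),\dots,(0,e_m)$.

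Suppose that diagonal weights explain these data. Let $Q_\xi$, $q$, and $\tilde q$ be the weights of $\xi$, $z$, and $\tilde z$. The columns of $A$ for $z$ and $\tilde z$ vanish, and so do those of $M$ by (1). Hence the block of $P$ on $(\xi,z,\tilde z)$ is $\operatorname{diag}(P_\xi,q,\tilde q)$.

Condition (3) for the demonstrations at $s_1$ and $s_2$ reads

$$
cR_{ll}=P_\xi,\qquad R_{ll}=q_l+\tilde q_l\qquad(l=1,\dots,m).
$$

It is trivial for the other demonstrations. After scaling, we therefore have

$$
P_\xi=c,\quad R=I,\quad q=\tfrac12(\mathbf 1+\theta),\quad \tilde q=\tfrac12(\mathbf 1-\theta),\quad\theta\in(-1,1)^m. \tag{13}
$$

Equation (2) at $b$ becomes

$$
c-Q_\xi=\min_u\left[u^\top(2I+caa^\top)u+2\theta^\top u+m\right]=m-\theta^\top(2I+caa^\top)^{-1}\theta .
$$

Thus $2Q_\xi=\psi(\theta)$, where $\psi$ is the convex quadratic function

$$
\psi(\theta)=\frac1{4+\|a\|^2}-\left(m-\|\theta\|^2\right)-\frac{(a^\top\theta)^2}{2/c+\|a\|^2}. \tag{14}
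$$

Conversely, let $\theta\in(-1,1)^m$ satisfy $\psi(\theta)>0$. Define $R,q,\tilde q$ by (13), put $Q_\xi=\psi(\theta)/2$, and give $s_1,s_2$ weight one. Define $M\succeq0$ by the right-hand side of (2), with the cost $\operatorname{diag}(c,q,\tilde q)$ on $(\xi^+,z^+,\tilde z^+)$. Then $P=Q+M\succ0$ has exactly this block on $(\xi,z,\tilde z)$. Hence (2) holds, the demonstrations satisfy (3), and the triple explains the data.

An explanation thus exists exactly when $\psi$ is positive somewhere in the open cube. By convexity and continuity, this happens exactly when $\psi$ is positive at a vertex. At a vertex, $a^\top\theta$ is an integer. Since $2/c<4$, (14) is positive there if and only if $a^\top\theta=0$. This proves NP-hardness.

Finally, (14) is negative at every point of the cube with some $\theta_l=0$. Hence the sign pattern of $q-\tilde q$ is constant on each component of the set of explaining diagonal weights. For $a=\mathbf 1$ and even $m$, all $\binom m{m/2}$ balanced patterns occur, which proves Theorem 4. ∎

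## V. NUMERICAL EXAMPLES

### A. Example 1

This example shows the information that $F=0$ misses. Let $n=m=2$, $Q=\operatorname{diag}(Q_1,Q_2)$, and $R=\operatorname{diag}(R_1,R_2)$. We take the demonstration $(e_1,-e_1,e_2)$ and the probes $(0,e_1,e_2)$ and $(e_2,e_2,0)$. Both $D$ and $X'$ lack full row rank, and $r=2$.

The equation $F=0$ gives $P=\operatorname{diag}(Q_1+2R_1,R_1)\succ0$, so it accepts all positive diagonal weights. For this $P$,

$$
M=\operatorname{diag}(2R_1,\,R_1-Q_2),\qquad\Phi=\operatorname{diag}(0,\,2R_1,\,Q_2+R_2-R_1).
$$

Under (C1), condition (4) fails exactly when the last entry of $\Phi$ vanishes. By Theorem 2, the weights explain the data if and only if

$$
Q_2\le R_1<Q_2+R_2 .
$$

For instance, $Q=\operatorname{diag}(4,1)$ and $R=2I$ explain them with

$$
P=\begin{bmatrix}8&0\\0&2\end{bmatrix},\qquad A=\begin{bmatrix}0&-1/2\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}0&1/2\\1&0\end{bmatrix}.
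$$

### B. Example 2

This example shows that (C3) is needed when $r=m+1$. Take the data in the proof of Theorem 4 with $m=2$ and $a=(1,1)$. By (14), both $\theta=(t,-t)$ and $\theta=(-t,t)$ give explaining triples if $11/12<t^2<1$.

The average of these triples satisfies (C1) and (C2) by convexity. Its weights have $\theta=0$, where $\psi<0$, so they do not explain the data. Hence the set of explaining weights is nonconvex, with or without the diagonal restriction.

## VI. CONCLUSIONS

In this paper, we characterized the positive definite LQR weights that explain arbitrary noise-free transitions of an unknown stabilizable system. The test completes the estimated ARE of [6] to a square matrix, and its proof constructs a system that realizes the explanation. With at most $m$ independent probes, the test is an LMI. With one more probe, deciding feasibility is $\exists\mathbb R$-complete, and it is NP-hard for diagonal weights. Our reductions let $m$ grow, so they do not settle the complexity for a fixed number of inputs.
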